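# Joint Probing and Scheduling over Correlated Links: A Sharp Threshold at Half the Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A client can be served by any of $N$ access points, whose links are either up or down. In each round it probes $K$ links and then transmits on one. We study this problem with no independence assumption, measuring regret against the exact optimum with the same probing budget. When $K\ge(\frac12+\delta)N$, we give an algorithm with regret $O_\delta(\sqrt{NT})$ for all horizons $T$ up to exponential in $N$, even for adversarial link states. This is the full-information rate, and the result extends to contexts. The fraction $\frac12$ is sharp. For any smaller constant fraction, regret $\mathrm{poly}(N)\,T^{\alpha}$ is achievable with some $\alpha<1$, but not with $\alpha=\frac12$. The algorithm learns from probes made after a working link has been found. Above the threshold, the optimal exponent of $T$ is $\frac12$ for adaptive probing, $\frac23$ for non-adaptive probing, and $1$ if probing stops at the first working link.

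## I. Introduction

Millimeter-wave links are easily blocked, so dense deployments let a client test several access points (APs) before transmitting. The benefit depends on how the links fail together. A single obstacle may cut several of them, and the APs that are best individually can then be a poor set to test.

Xu, Zhang, Pathak and Zheng [1] modeled this task as a contextual bandit with probing (CBwP). The learner probes $K$ of $N$ arms and then plays any arm. For independent Bernoulli arms, they showed that it is optimal to use the $K+1$ arms with the largest means, and they bounded the regret of learning those arms. They left correlated arms open.

Correlation turns the offline problem into maximum coverage over an unknown distribution on $2^N$ states. Known algorithms for general correlations either compete with only about a $1-1/e$ fraction of the optimum [3]–[5], or treat each subset as an arm and pay $\sqrt{\binom{N}{K+1}T}$. Identifying the best subset can indeed require examining essentially all subsets [6].

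In this paper, we show that neither loss is needed when a constant fraction of the links can be probed. Our main result (Theorem 1) concerns $K\ge(\frac12+\delta)N$. For arbitrary link states and any finite class $\Pi$ of context-dependent policies, it gives regret
$$O\Big(\delta^{-3/2}\big(\sqrt{T\ln|\Pi|}+Te^{-\delta^2N/16}\big)\Big).$$
The first term is what one would pay if all link states were revealed after each round. Theorem 2 gives polynomial bounds for every constant probing fraction.

Table I combines these results with our lower bounds. Its three probing rules have the same offline value, yet they differ greatly in what they can learn. We also show that the on/off model is a real boundary: with three rate levels, regret is linear at every subexponential horizon.

**Table I.** Exponent of $T$ in the minimax regret without contexts, when $K/N\to\nu\in(0,1)$ and $N^{\omega(1)}\le T\le e^{o(N)}$.

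| Probing rule | $\nu\ge\frac12$ | $\nu<\frac12$ |
|---|---|---|
| Stop at the first up link | $1$ | $1$ |
| One batch per round | $\frac23$ | between $\frac23$ and $\frac{2(1-\nu)}{2-\nu}$ |
| Adaptive | $\frac12$ | between $1-\frac1{4(1-\nu)}>\frac12$ and $1-\frac{\nu}{2(1-\nu)}$ |

Our starting point is that a round is won as soon as an up link is found. The remaining probes can then survey a random half of the links at no cost. These surveys are biased, because their probability depends on the unseen link state. The main technical step is an estimator that removes this bias for all subsets at once, with an average second moment independent of $N$.

The results also apply to other tasks that require finding one working option among correlated candidates, such as choosing a portfolio of solvers or replicas to query.

## II. Related Work

Learning to probe independent arms is well understood. Besides [1] and its sequel [2], there are results for cascading bandits [8], [9] and for monotone stochastic optimization [10]–[12]. For dependent arms, ranked and submodular bandits [3]–[5] give efficient algorithms with an approximation factor. Simchowitz et al. [6] proved identification lower bounds using a hidden parity, and gave evidence that favorable distributions may avoid exhaustive search. Their hard instances have gaps exponentially small in $K$, so they are consistent with our upper bounds. Our lower bounds also use hidden parities.

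Bhaskara et al. [13] and Guan [14] allow correlation, but compare with the best single arm. Degenne et al. [15] study free observations that arrive independently of the rewards. Filmus et al. [16] study offline coverage with a linear cardinality budget, where $N^{O(M)}$ value queries recover the elements lying in at most $M$ sets. To our knowledge, no earlier bound of the form $\mathrm{poly}(N)\,T^{1-c}$ holds against the exact optimum for arbitrary correlations and $K=\Theta(N)$.

We use two existing tools. The first is lossy population recovery, which estimates a distribution from samples with randomly erased coordinates [17]–[20]. Its bounded unbiased estimator is from Dvir et al. [17], and its transition at erasure probability $\frac12$ was established by Polyanskiy et al. [19]. Their lower bound does not apply here, since our learner chooses what to observe. The second tool is geometric resampling, due to Neu and Bartók [21]. In their setting the learner can check whether a simulated action would have produced an observation. Here that event depends on the hidden state and must itself be estimated.

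## III. System Model and Problem Formulation

### A. CBwP with Correlated Links

The arms are $[N]=\{1,\dots,N\}$, and the probing budget is $1\le K<N$. Write $k=K+1$. In round $t$, a context $x_t$ is revealed and a hidden set $U_t\subseteq[N]$ of links is up. The learner probes at most $K$ arms, one at a time, and sees their states. It then plays any arm, observes it, and earns $1$ if that arm is up.

This unrestricted rule is *adaptive* probing. Under *batch* probing, the probed set is fixed before any result of the round is seen. Under *stopping* probing, which the algorithm of [1] uses, the first arm found up is played at once.

For $S\subseteq[N]$, let $r_t(S)=\mathbf 1\{S\cap U_t\ne\emptyset\}$. Let $\Pi$ be a finite class of maps from contexts to $k$-sets, and put $L=\max\{1,\ln|\Pi|\}$. For a sequence $(x_t,U_t)_{t\le T}$ fixed in advance, define
$$R(T)=\max_{f\in\Pi}\sum_{t=1}^T r_t(f(x_t))-\mathbb E[\text{total reward}].$$
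The horizon $T$ is known. Without contexts, $\Pi$ consists of all $k$-sets and $L\le N$.

### B. The Offline Problem

The following lemma explains why $k$-sets are the right benchmark. Its argument follows Lemma 3 of [1].

**Lemma 1.** Every deterministic one-round policy $\pi$ has a $k$-set $S(\pi)$ such that its reward is at most $r_t(S(\pi))$ in every state. Conversely, for every $k$-set $S$, each of the three probing rules can earn $r_t(S)$.

*Proof.* Run $\pi$ with all links down. Let $S(\pi)$ contain the arms it probes or plays, padded to size $k$. If $U_t$ misses $S(\pi)$, the run is unchanged and earns $0$. For the converse, probe up to $K$ arms of $S$. Play an up arm if one is found, and otherwise play the remaining arm of $S$. ∎

We call the latter procedure *serving* $S$. If the $U_t$ are i.i.d., the optimal offline value is therefore $G^\star=\max_{|S|=k}G(S)$, where $G(S)=\Pr(S\cap U_t\neq\emptyset)$. The expected regret against $TG^\star$ is at most $\mathbb E R(T)$. Our upper bounds hold for arbitrary sequences. Our lower bounds hold already for i.i.d. states, against $TG^\star$.

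## IV. The Pilot-and-Survey Algorithm

### A. Algorithm Description

Assume $K\ge(\frac12+\delta)N$ with $0<\delta<\frac12$, and set
$$a=\lfloor\delta N/2\rfloor,\qquad \rho=\tfrac12+\tfrac\delta4,\qquad \zeta=e^{-\delta^2N/8},\qquad V=512\,\delta^{-3},$$
$$\eta=\sqrt{\frac{L+2\zeta T}{(V+2)T}},\qquad\gamma=2\eta .$$
We assume $a\ge1$ and $\eta\le\frac12$. Otherwise the bound we prove exceeds $T$.

The algorithm gives each $f\in\Pi$ the weight $\exp\big(\eta\sum_{s<t}\hat r_s(f(x_s))\big)$, as in [7]. Let $p_t$ be the law of $f(x_t)$ when $f$ is drawn in proportion to these weights. We add a dummy arm $0$, which is always up, needs no probe, and cannot be played. Dropping the index $t$, write $U^+=U\cup\{0\}$.

To draw a *pilot*, draw $S_t\sim p_t$, take a uniformly random $a$-subset of it, and add the dummy independently with probability $\gamma$. A *survey* $Q\subseteq[N]$ contains each arm independently with probability $\rho$. Each round uses a pilot $A$, an independent survey $Q$, and three rules.

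- **Probing rule.** Probe the real arms of $A$. If $A$ meets $U^+$, probe $Q$ as well, provided $|Q|\le K-a$. If $A$ misses $U^+$, continue serving $S_t$.
- **Playing rule.** Play a real arm seen to be up if there is one. Otherwise play an unprobed arm of $S_t$.
- **Estimation rule.** For $i\in\{0\}\cup[N]$, let
$$z_i=\begin{cases}1-\mathbf 1\{i\in U^+\},& i\in A\cup\{0\},\\ 1-\rho^{-1}\mathbf 1\{i\in U\cap Q\},&\text{otherwise,}\end{cases}\qquad Z(B)=\prod_{i\in B}z_i .$$
Let $A_1,A_2,\dots$ be independent simulated pilots, which are never probed. Put $B_0=\emptyset$ and $B_m=A_1\cup\dots\cup A_m$. Define
$$D_m(S)=\mathbf 1\{A\cap U^+\ne\emptyset\}\,\big(Z(B_m)-Z(B_m\cup S)\big),\qquad \tilde r(S)=\mathbb E'\sum_{m\ge0}D_m(S),\tag{1}$$
where $\mathbb E'$ averages over the simulated pilots only. The estimate is $\hat r(S)=\tilde r(S)\,\mathbf 1\{|Q|\le K-a\}$.

**Algorithm 1: Pilot and survey.** For $t=1,\dots,T$:

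1. Receive $x_t$ and compute $p_t$.
2. Draw $S_t$, the pilot $A$ and the survey $Q$.
3. Apply the probing and playing rules.
4. Compute $\hat r_t$ and update the weights.

At most $K$ arms are probed. The estimate is zero unless the survey was carried out, and in that case every $z_i$ is known.

**Remark 1.** The algorithm is not polynomial-time, and no algorithm with such regret can be unless $\mathrm{NP}\subseteq\mathrm{BPP}$. If $U_t$ is a random edge of a graph, the average reward over polynomially many rounds reveals whether there is a vertex cover of size $k$. Isolated vertices and disjoint cliques adjust $k/N$. Our results concern the number of rounds needed to learn.

### B. Analysis Above the Threshold

Probabilities within a round are conditional on the past. We first record the standard guarantee for exponential weights.

**Claim 1.** Suppose that in every round:

1. $\eta|\hat r(S)|\le1$ and $|\mathbb E\hat r(S)-r(S)|\le b$ for all $k$-sets $S$;
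2. $\sum_Sp(S)\,\mathbb E\hat r(S)^2\le V$;
3. the expected reward is at least $\sum_Sp(S)r(S)-\gamma$.

Then $R(T)\le L/\eta+T(\eta V+2b+\gamma)$.

*Proof.* Since $e^u\le1+u+u^2$ for $|u|\le 1$, the logarithm of the total weight grows by at most $\eta\langle p_t,\hat r_t\rangle+\eta^2\langle p_t,\hat r_t^2\rangle$ in round $t$. Hence, for every $f\in\Pi$,
$$\sum_t\hat r_t(f(x_t))-\sum_t\langle p_t,\hat r_t\rangle\le \frac L\eta+\eta\sum_t\langle p_t,\hat r_t^2\rangle .$$
Take expectations and apply the three conditions. ∎

Let $\tau=\sqrt{(1-\rho)/\rho}$. Then $\tau^2\le1-\delta/2$, so $\tau\le1-\delta/4$. Given $A$, the $z_i$ are independent and lie in $[-1,1]$. If $i\notin U^+$, then $z_i=1$. If $i\in U^+$, then $z_i$ has mean $0$ and second moment at most $\tau^2$. Thus, for every fixed $B$,
$$|Z(B)|\le1,\qquad \mathbb E[Z(B)\mid A]=\mathbf 1\{B\cap U^+=\emptyset\},\qquad\mathbb E[Z(B)^2\mid A]\le\tau^{2|B\cap U^+|}.\tag{2}$$

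**Lemma 2.** For every $S$, we have $|\tilde r(S)|\le2/\gamma$ and $\mathbb E\tilde r(S)=r(S)$.

*Proof.* Since $z_0=0$, the term $D_m(S)$ vanishes once $0\in B_m$. Hence
$$\mathbb E'\sum_m|D_m(S)|\le2\sum_m(1-\gamma)^m=2/\gamma .$$
Let $q=\Pr(A\cap U^+\ne\emptyset)\ge\gamma$. By (2), the mean of $Z(B_m)-Z(B_m\cup S)$ given $A$ and $B_m$ is $\mathbf 1\{B_m\cap U^+=\emptyset\}\,r(S)$. Therefore $\mathbb ED_m(S)=q(1-q)^m r(S)$, and these terms sum to $r(S)$. ∎

The series in (1) thus divides by the survey probability $q$, which the learner never knows. The next lemma is the key step. Its bound does not depend on $q$, $\gamma$ or $N$.

**Lemma 3.** For every state $U$ and every distribution $p$ on $k$-sets,
$$\sum_Sp(S)\,\mathbb E\tilde r(S)^2\le512\,\delta^{-3}.$$

*Proof.* Let $\mathcal F_m$ be generated by $A_1,\dots,A_m$, and define
$$W_m=U^+\setminus B_m,\qquad n_m=|U^+\cap B_m|,\qquad u_m=\Pr(A\cap W_m\ne\emptyset\mid\mathcal F_m).$$
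The sets $W_m$ decrease, so $u_m$ is non-increasing. Since $A_{m+1}$ has the same law as $A$,
$$u_m=\Pr(n_{m+1}>n_m\mid\mathcal F_m).\tag{3}$$

Write the difference in (1) as $Z(B_m)\big(1-Z(S\setminus B_m)\big)$. If $S$ misses $W_m$, the second factor is zero. If $A$ meets $U^+$ but misses $W_m$, then some $i\in A\cap U^+\cap B_m$ has $z_i=0$, and the first factor is zero. Consequently,
$$|D_m(S)|\le2\,|Z(B_m)|\;\mathbf 1\{A\cap W_m\ne\emptyset\}\;\mathbf 1\{S\cap W_m\ne\emptyset\}.\tag{4}$$
A pilot drawn from $S$ contains any given element of $S$ with probability $a/k\ge\delta/4$. Hence
$$\sum_Sp(S)\,\mathbf 1\{S\cap W_m\ne\emptyset\}\le\frac4\delta\,u_m.\tag{5}$$

Fix the simulated pilots, let $m\le l$, and put $y_m=\tau^{n_m}u_m$. By (2) and Cauchy–Schwarz, the mean of $|Z(B_m)Z(B_l)|$ given $A$ is at most $\tau^{n_m+n_l}$. Combining this with (4) and (5) gives
$$\sum_Sp(S)\,\mathbb E_{A,Q}|D_m(S)D_l(S)|\le4\tau^{n_m+n_l}\cdot u_l\cdot\frac4\delta u_l\le\frac{16}\delta\,y_my_l.\tag{6}$$

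The sequence $n_l$ leaves each integer value at most once. So (3) yields
$$\mathbb E\Big[\sum_{l\ge m}y_l\;\Big|\;\mathcal F_m\Big]=\mathbb E\Big[\sum_{l\ge m}\tau^{n_l}\mathbf 1\{n_{l+1}>n_l\}\;\Big|\;\mathcal F_m\Big]\le\frac1{1-\tau}\le\frac4\delta.\tag{7}$$
Apply Jensen's inequality to $\mathbb E'$ and use (6). Then use (7) twice, noting that $y_m$ is $\mathcal F_m$-measurable:
$$\sum_Sp(S)\,\mathbb E\tilde r(S)^2\le\frac{32}\delta\,\mathbb E\sum_{m\ge0}y_m\sum_{l\ge m}y_l\le\frac{32}\delta\Big(\frac4\delta\Big)^2 .\qquad∎$$

We can now prove the main result.

**Theorem 1.** If $K\ge(\frac12+\delta)N$, then for every sequence of contexts and link states, Algorithm 1 satisfies
$$R(T)\le65\,\delta^{-3/2}\Big(\sqrt{LT}+Te^{-\delta^2N/16}\Big).$$
In particular, without contexts, $R(T)=O(\delta^{-3/2}\sqrt{NT})$ for all $T\le e^{\delta^2N/8}$.

*Proof.* Since $K-a\ge(\rho+\delta/4)N$, Hoeffding's inequality gives $\Pr(|Q|>K-a)\le\zeta$. By Lemma 2, the first condition of Claim 1 holds with $b=2\zeta/\gamma=\zeta/\eta$. The second holds by Lemma 3, because $|\hat r|\le|\tilde r|$.

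For the third, suppose the dummy is not in $A$. Either $A\subseteq S_t$ contains an up link or $S_t$ is served. In both cases the reward is $r(S_t)$. Therefore
$$R(T)\le\frac{L+2\zeta T}\eta+\eta(V+2)T=2\sqrt{(V+2)T(L+2\zeta T)}.$$
Finally, $V+2\le513\,\delta^{-3}$ and $2\sqrt{2\cdot513}<65$. ∎

Theorem 1 also covers Lipschitz contexts. Marginal means no longer determine the optimum, so we place the Lipschitz condition on the values of sets, similarly to [2].

**Corollary 1.** Let $K\ge(\frac12+\delta)N$, and let $U_t$ be drawn from an arbitrary joint law determined by $x_t$. Assume $|G(S|x)-G(S|x')|\le\mathcal D(x,x')$ for all $k$-sets $S$, where $\mathcal D$ is a metric. If the contexts can be partitioned into $N_r$ cells of diameter at most $r$, the expected regret against $\sum_tG^\star(x_t)$ is at most
$$2rT+65\,\delta^{-3/2}\Big(\sqrt{NN_rT}+Te^{-\delta^2N/16}\Big).$$

*Proof.* Let $\Pi$ contain all maps that are constant on cells, so $L\le NN_r$. A set that is optimal at one point of a cell loses at most $2r$ elsewhere in that cell. Apply Theorem 1 conditionally on the states. ∎

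If $N_r=O(r^{-d})$ and $T\le e^{\delta^2N/8}$, optimizing $r$ gives $O_\delta(N^{1/(d+2)}T^{(d+1)/(d+2)})$. This is the power of $T$ that [1] obtains under independence.

### C. Smaller Budgets and Batch Probing

For $\rho<\frac12$, the products $Z(B)$ can be exponentially large. We replace them with the following known estimator, and recall its short proof.

**Claim 2** ([19], proof of Theorem 4 and Proposition 9). Let $0<\rho\le\frac12$, $\beta=\frac{\rho}{2(1-\rho)}$ and $0<s\le1$. Put $\varepsilon=s^{2\beta}$ and $M=\varepsilon/s\ge1$. There is a function $g:\{0,\dots,N\}\to[-M,M]$ such that
$$\big|\mathbb E\,g(\mathrm{Bin}(w,\rho))-\mathbf 1\{w=0\}\big|\le\varepsilon\qquad(0\le w\le N).$$

*Proof.* Let $\Phi_{wj}=\Pr(\mathrm{Bin}(w,\rho)=j)$. Linear programming duality gives
$$\min_g\big(\|\Phi g-e_0\|_\infty+s\|g\|_\infty\big)=\max\{\Delta_0:\|\Delta\|_1\le1,\ \|\Phi^\top\Delta\|_1\le s\}.$$
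For feasible $\Delta$, the polynomial $F(z)=\sum_w\Delta_wz^w$ has modulus at most $1$ on the unit disc. Since $F(1-\rho+\rho z)=\sum_j(\Phi^\top\Delta)_jz^j$, it has modulus at most $s$ on the disc with center $1-\rho$ and radius $\rho$.

The map $y=1/(1-z)$ sends the two boundary circles to the lines $\operatorname{Re}y=\frac12$ and $\operatorname{Re}y=\frac1{2\rho}$, and it sends $0$ to $1$. The three-lines theorem gives $|\Delta_0|=|F(0)|\le s^{\rho/(1-\rho)}=\varepsilon$. ∎

**Theorem 2.** Let $0<\rho\le\frac12$, $\beta=\frac\rho{2(1-\rho)}$ and $K\ge\rho N+\frac12\sqrt{N\ln T}$. For arbitrary contexts and link states:

(a) adaptive probing achieves $R(T)\le8N\,L^{\beta}\,T^{1-\beta}$;

(b) batch probing achieves $R(T)\le11\,L^{\beta/(1+\beta)}\,T^{1/(1+\beta)}$.

*Proof.* Assume $T\ge4L$, since otherwise both bounds exceed $T$. We use exponential weights with a survey $Q$ of rate $\rho$. Whenever $|Q|\ge K$, the survey is skipped and all estimates are set to zero. By Hoeffding's inequality this has probability at most $T^{-1/2}$, which is at most $s$ for both choices of $s$ below.

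(a) Apply Claim 2 with $s=\sqrt{L/T}\le\frac12$, and set $\gamma=s$ and $\eta=s/(MN)$. Draw $S_t$ from $p_t$ with probability $1-\gamma$, and uniformly otherwise. Probe a uniformly random $i\in S_t$. If it is up, probe $Q$ and play $i$. Otherwise continue serving $S_t$. The reward is $r(S_t)$.

Arm $i$ is probed first with probability $q_i=\frac{1-\gamma}k\sum_{S\ni i}p(S)+\frac\gamma N$. With $i$ the first arm probed, define
$$\hat r(S)=q_i^{-1}\,\mathbf 1\{i\in S\cap U\}\;g\big(|\{j\in S\cap U\cap Q:j<i\}|\big).$$
A nonempty set $S\cap U$ has exactly one least element, so the bias is at most $k(\varepsilon+Ms)\le2N\varepsilon$. Also $|\hat r|\le MN/\gamma=1/\eta$, and
$$\sum_Sp(S)\,\mathbb E\hat r(S)^2\le M^2\sum_iq_i^{-1}\sum_{S\ni i}p(S)\le2N^2M^2.$$
Claim 1 gives $R(T)\le N\varepsilon T+T(2N\varepsilon+4N\varepsilon+s)\le8N\varepsilon T$.

(b) Take $s=(L/T)^{1/(2+2\beta)}$, $\gamma=\varepsilon$ and $\eta=s^2/2$. With probability $1-\gamma$, serve $S_t\sim p_t$ and set $\hat r=0$. Otherwise probe $Q$ and set $\hat r(S)=\big(1-g(|S\cap U\cap Q|)\big)/\gamma$.

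Then $\eta|\hat r|\le s\le1$, the bias is at most $\varepsilon+2Ms=3\varepsilon$, and the second moment is at most $4M^2/\gamma$. Claim 1 gives $R(T)\le2\varepsilon T+T(2\varepsilon+6\varepsilon+\varepsilon)=11\varepsilon T$. ∎

## V. Lower Bounds

### A. Setting

In this section there are no contexts, and states are i.i.d. across rounds. Each theorem asserts that every algorithm suffers the stated regret on some distribution. Put $\kappa=\min\{k,N-k\}/N$. Asymptotic statements refer to the regime
$$k/N\to\nu\in(0,1),\qquad\ln N=o(\ln T),\qquad\ln T=o(N).\tag{8}$$
Within proofs we also write $\nu$ for $k/N$. We always average over a prior on distributions, so it suffices to consider deterministic algorithms.

Let $P_0$ be a distribution on a finite space whose points determine all link rates. For a random parameter $\theta$, let $P_\theta=(1+h_\theta)P_0$, where $|h_\theta|\le\frac12$ and $\mathbb E_0h_\theta=0$. For a one-round policy $\pi$, define
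$$I(\pi)=\mathbb E_\theta\,\mathbb E_0\big(\mathbb E_0[h_\theta\mid\text{observations of }\pi]\big)^2 .$$
Here $\mathbb E_\theta$ averages over the prior. If an algorithm uses $\pi_t$ in round $t$, put $\mathcal I=\sum_t\mathbb E_0I(\pi_t)$. We write $O$ for the set of arms observed in a round, including the played arm, so $|O|\le k$.

**Lemma 4.** The total variation distance between the runs under $P_0$ and $P_\theta$, averaged over $\theta$, is at most $\sqrt{\mathcal I/2}$.

Suppose further that links are on/off and $\mathcal I\le\frac18$. If each fixed $k$-set $S$ satisfies $G^\star_\theta-G_\theta(S)\ge\varepsilon$ with probability at least $\frac34$ over $\theta$, then the average regret is at least $\varepsilon T/2$.

*Proof.* One round's observations have likelihood ratio $1+u$, where $u=\mathbb E_0[h_\theta\mid\text{observations}]$ has mean zero. Since $-\ln(1+u)\le-u+u^2$ for $|u|\le\frac12$, the chain rule bounds the average Kullback–Leibler divergence by $\mathcal I$. Pinsker's and Jensen's inequalities give the first statement.

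For the second, consider the fraction of rounds in which $G_\theta^\star-G_\theta(S(\pi_t))\ge\varepsilon$. Under $P_0$ the run is independent of $\theta$, so this fraction has mean at least $\frac34$. Under $P_\theta$ its mean is therefore at least $\frac12$. Apply Lemma 1. ∎

We need two elementary facts. First, Maclaurin's inequality says that for $c_1,\dots,c_n\ge0$ and a uniformly random $d$-subset $\theta$ of $[n]$,
$$\mathbb E_\theta\prod_{j\in\theta}c_j\le\Big(\frac1n\sum_jc_j\Big)^d.\tag{9}$$
Second, pair up the arms and give each pair the signs $(+1,-1)$ or $(-1,+1)$, independently and uniformly. A leftover arm gets $0$. Call the result $\sigma$, and write $\sigma(S)=\sum_{i\in S}\sigma_i$. Then $\sigma([N])=0$ and $\max_{|S|=k}\sigma(S)=\max_{|S|=k}(-\sigma(S))=\kappa N$. For fixed $S$, the value $\sigma(S)$ is a sum of at most $N/2$ independent signs.

### B. The Threshold Is Sharp

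**Theorem 3.** Under adaptive probing, the regret is at least:

(a) $\frac14\kappa^2\sqrt{NT}$ for all $T\ge N$, even if $U_t$ is revealed after each round;

(b) $T^{1-\frac1{4(1-\nu)}-o(1)}$ in regime (8);

(c) $T^{1-\frac1{\log_2(1/(4\nu))}-o(1)}$ in regime (8), if $\nu<\frac14$.

The exponent in (b) exceeds $\frac12$ exactly when $\nu<\frac12$. The exponent in (c) tends to $1$ as $\nu\to0$.

*Proof.* (a) Let exactly one link be up, namely $i$ with probability $(1+\lambda\sigma_i)/N$, where $\lambda=\frac\kappa2\sqrt{N/T}$. Then $G(S)=\nu+\lambda\sigma(S)/N$.

Flipping one pair gives divergence $\frac{2\lambda}N\ln\frac{1+\lambda}{1-\lambda}\le8\lambda^2/N$ per round. By Pinsker's inequality, the two runs differ by at most $\kappa$ in total variation. Thus $\mathbb E[\sigma_i\mathbf 1\{i\in S(\pi_t)\}]\le\kappa/2$ for every $i$, and $\mathbb E\sigma(S(\pi_t))\le\kappa N/2$. Each round costs at least $\lambda\kappa/2$.

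(b) Under $P_0$, links are up independently with probability $p<\frac12$, where $4p(1-p)(1-\nu)k=\ln T$. So $p\to0$ and $pk\to\infty$. Put $v=1-2p$. Let $\theta$ be a uniform $k$-set, and take
$$h_\theta=\tfrac14\big(v^k-(-1)^{|U\cap\theta|}\big).$$
For any $k$-set $S$,
$$G_\theta(\theta)-G_\theta(S)=\tfrac14(1-p)^k\big(1-v^{|\theta\setminus S|}\big).$$
With probability tending to one, $|\theta\setminus S|\ge(1-\nu)k/2$. For large $N$ the gap is then at least $\varepsilon=(1-p)^k/8=T^{-1/(4(1-\nu))-o(1)}$.

Under $P_0$, unobserved links remain independent of the observations. The squared conditional mean of the parity is therefore $v^{2|\theta\setminus O|}$. Bounding a variance by a second moment and using (9),
$$I(\pi)\le\tfrac1{16}\big(\nu+(1-\nu)v^2\big)^k=\tfrac1{16}\big(1-4p(1-p)(1-\nu)\big)^k\le\frac1{16T}.$$
Lemma 4 applies.

(c) Let $d=\lceil\ln(2T)/\ln(1/(4\nu))\rceil$. Form $n=\lfloor N/m\rfloor$ disjoint blocks of $m=\lfloor k/d\rfloor$ arms. Then $k/m\sim d$ and $n\sim d/\nu$. Under $P_0$, links are up independently with probability $p$, where $(1-p)^m=\frac12$.

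Let $\xi_j=1$ if block $j$ is entirely down, and $\xi_j=-1$ otherwise. Let $\theta$ be a uniform set of $d$ blocks, and take $h_\theta=-\frac12\prod_{j\in\theta}\xi_j$. Given only that a specified fraction $\varphi$ of block $j$ is down, the mean of $\xi_j$ is $2^\varphi-1\in[0,\varphi]$.

A $k$-set containing a fraction $\varphi_j$ of each block $j$ therefore has value
$$1-2^{-k/m}\Big(1-\tfrac12\prod_{j\in\theta}(2^{\varphi_j}-1)\Big).$$
The product is $1$ for a set containing all blocks of $\theta$. For a fixed set, (9) bounds its mean by $(k/(mn))^d\to0$. So the gap condition holds with $\varepsilon=2^{-k/m}/4=2^{-(1+o(1))d}$.

Let $Y$ count the up links observed in a round. Since $p\le(\ln2)/m$, we have $\mathbb E_0e^Y\le2^{(e-1)k/m}$. Given the observations, the $\xi_j$ are independent, and their squared means sum to at most $Y+k/m$. By (9) and the inequality $u^d\le(d/e)^de^u$,
$$I(\pi)\le\tfrac14\,\mathbb E_0\Big(\frac{Y+k/m}n\Big)^d\le\tfrac14\big((2^{e-1}+o(1))\,\nu\big)^d\le\tfrac14(4\nu)^d\le\frac1{8T}.$$
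Lemma 4 completes the proof. ∎

### C. Restricted Probing Rules

**Theorem 4.** In regime (8), the regret is at least (a) $T^{1-o(1)}$ under stopping probing, and (b) $T^{2/3-o(1)}$ under batch probing.

*Proof.* Fix a small constant $c>0$ and put $d=2\lceil c\ln T\rceil$. Since $d=o(N)$, we have $(Cd/N)^d=T^{-\omega(1)}$ for every constant $C$.

(a) Under $P_0$, draw $i_1,\dots,i_d$ independently and uniformly from $[N]$, and let $U=\{i_1,\dots,i_d\}$. Take $\theta=\sigma$ and $h_\sigma=-\frac12\prod_j\sigma_{i_j}$. Since $d$ is even, every set $B$ satisfies
$$P_0(U\cap B=\emptyset)=\Big(1-\frac{|B|}N\Big)^d,\qquad\mathbb E_0\big[h_\sigma\mathbf 1\{U\cap B=\emptyset\}\big]=-\frac12\Big(\frac{\sigma(B)}N\Big)^d.\tag{10}$$
Hence $G_\sigma(S)=1-(1-\nu)^d+\frac12(\sigma(S)/N)^d$. A fixed $k$-set has $|\sigma(S)|\le\kappa N/2$ with probability tending to one. So the gap condition holds with $\varepsilon=\kappa^d/4$.

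A stopping policy follows a fixed list of at most $k$ arms. It observes only the position of the first up link, or that there is none. There are at most $k+1\le N$ outcomes, each with $P_0$-probability at least $(1-\nu)^d/N$.

Each outcome $E$ is an event of the form $\{U\cap B=\emptyset\}$ or a difference of two nested such events. The moment bound $\mathbb E_\sigma\,\sigma(B)^{2d}\le(dN)^d$ and (10) give $\mathbb E_\sigma(\mathbb E_0[h_\sigma\mathbf 1_E])^2\le(d/N)^d$. Thus
$$I(\pi)\le N^2\Big(\frac d{(1-\nu)N}\Big)^d=T^{-\omega(1)}.$$
Lemma 4 gives regret at least $T\kappa^d/8=T^{1-2c\ln(1/\kappa)-o(1)}$.

(b) Split the arms into a core $C$ of size $k-d$ and the rest, $B$. Under $P_0$ there are three types of round:

- with probability $1/N$, $U$ is a uniformly random subset of $B$;
- for each $i\in C$, with probability $\frac34 2^{-d}/N$, $U=\{i\}$;
- otherwise $U=\emptyset$.

Let $\theta$ be a uniform $d$-subset of $B$, and put $\lambda=T^{-1/3}\le\frac12$. Set $h_\theta=-\lambda(-1)^{|U\cap\theta|}$ in rounds of the first type, and $h_\theta=0$ otherwise.

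A $k$-set has $j\ge d$ arms in $B$, and its $P_0$-value is
$$\big(1-2^{-j}+\tfrac34(k-j)2^{-d}\big)/N.$$
This is largest at $j=d$, and smaller by at least $2^{-d}/(4N)$ when $j>d$. Under $P_\theta$, the value rises by $\lambda2^{-j}/N$ if the set contains $\theta$, and is otherwise unchanged. Hence every $k$-set other than $C\cup\theta$ has gap at least $\varepsilon=\lambda2^{-d}/N$, and the gap condition holds.

Call a round *wide* if its batch has more than $d$ arms in $B$. Even given the type of the round, the conditional mean of $h_\theta$ is zero unless $\theta\subseteq O$. So $I(\pi)\le\lambda^2$ in a wide round. Any other round observes at most $d+1$ arms of $B$, so $I(\pi)\le(d+1)/\binom{|B|}d=T^{-\omega(1)}$.

Let $W$ be the expected number of wide rounds under $P_0$. If $W\ge T^{2/3}/16$, the regret under $P_0$ is at least $T^{2/3}2^{-d}/(64N)$. Otherwise $\mathcal I\le\frac1{16}+o(1)$, and Lemma 4 gives regret at least $T^{2/3}2^{-d}/(2N)$. Under the equal mixture of $P_0$ and the prior on $P_\theta$, the regret is therefore at least $T^{2/3-2c\ln2-o(1)}$.

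Both parts follow because $c$ is arbitrary. ∎

This completes Table I. In regime (8) we have $L\le N=T^{o(1)}$, and the hypothesis of Theorem 2 eventually holds for every fixed $\rho<\min\{\nu,\frac12\}$. Letting $\rho$ approach this limit gives the upper bounds. Theorems 3 and 4 give the lower bounds.

### D. More Than Two Rate Levels

With a third rate level, one probe can indicate where to look next without ending the search. Lemma 1 then fails, and so do the positive results.

**Theorem 5.** Suppose rates take values in $\{0,\kappa/8,1\}$. In regime (8), the regret against the optimal adaptive offline policy is at least $(\kappa/8-o(1))T$.

*Proof.* Fix one sign vector $\sigma$. Under $P_0$, draw $J\in[N]$ and $\xi\in\{0,1\}^N$ independently and uniformly. Arm $J$ has rate $1$, and each other arm $i$ has rate $\kappa\xi_i/8$. Let $\theta$ be a uniform set of $m=\lfloor\kappa N/4\rfloor$ arms. Put $\chi=(-1)^{\sum_{i\in\theta}\xi_i}$ and $h_\theta=\frac12\chi\sigma_J$.

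For each sign $\chi$, there is a $k$-set $S_\chi\supseteq\theta$ with $\chi\,\sigma(S_\chi)\ge\kappa N-2m\ge\kappa N/2$. It is obtained by exchanging at most $m$ arms of a maximizing set. An offline policy can probe $\theta$. Unless it finds $J$ there, it learns $\chi$ and searches the rest of $S_\chi$, playing the last arm unprobed if necessary. It earns at least
$$P_\theta(J\in S_\chi)=\nu+\frac{\mathbb E_0[\chi\,\sigma(S_\chi)]}{2N}\ge\nu+\frac\kappa4 .$$

Under $P_0$, given $\xi$, any policy follows a fixed list of at most $k$ arms until it meets $J$. It therefore earns at most $\nu+\kappa/8$ in expectation. The conditional mean of $h_\theta$ is zero unless $\theta\subseteq O$, so (9) gives $\mathcal I\le T\nu^m/4\to0$. By the first part of Lemma 4, the learner's reward per round under $P_\theta$, averaged over $\theta$, is at most $\nu+\kappa/8+o(1)$. ∎

## VI. Conclusion

We studied joint probing and scheduling over on/off links without any independence assumption. At subexponential horizons, any constant probing fraction gives polynomial regret bounds against the exact optimum. A fraction above one half gives the full-information rate, and no fraction below one half does. This rate requires both adaptivity and probing after a working link has been found, although neither helps offline.

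Two questions remain open. Below the threshold, our bounds place the exponent between $1-O(1/\log(1/\nu))$ and $1-\Omega(\nu)$ as $\nu\to0$, and we have not determined its exact value. We also do not know whether polynomially many rounds suffice for every fixed accuracy when $K$ is much smaller than $N$.
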